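\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Class-Local Proper Losses:\\ A Marginal Log Score Plus a Generative Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three or more classes, cross-entropy (CE) is essentially the only proper loss that reads nothing but the probability of the true class. Generative Cross-Entropy (GenCE) escapes this classical theorem by reading that probability at other inputs as well. We characterize all proper losses of this kind, which we call \emph{class-local}. Without any continuity or differentiability assumption, each is uniquely the sum of a weighted log score for the class marginal and a proper score for the class-conditional distribution of the input. Consequently, every bounded class-local proper loss stays proper under class-dependent labeling rates, and can identify the posterior only under the completeness condition introduced for GenCE. We then turn to mini-batches. Among continuous losses that use a sample's own probability and the batch total, only combinations of CE and GenCE are proper once the batch has three elements. On batches of two we find a new strictly proper loss, related to the Metropolis rule, and show that every proper loss is a multiple of it plus a binary contrastive loss. On larger batches we prove that no countable family can play this role, and we exhibit generative losses outside the usual contrastive construction.
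\end{abstract}

\section{Introduction}
Proper losses are abundant, yet classifiers are nearly always trained with the same one. A standard justification is locality. If there are at least three classes and the loss at $(x,y)$ depends on the forecast only through $p(y|x)$, then properness forces it to be a multiple of $-\log p(y|x)$, up to constants~\cite{aczel,shuford,fischer}.

Zhan, Zhou and Shen~\cite{gence} recently proposed Generative Cross-Entropy,
\[
-\log\frac{p(y_i|x_i)}{\sum_j p(y_i|x_j)},
\]
where the sum runs over a mini-batch. They derive it from the class-conditional likelihood and prove that its population version is strictly proper when the posterior is \emph{complete}, meaning that the functions $q(k|\cdot)$ are linearly independent. They regard the loss as non-local, since it couples different inputs.

In the label, however, GenCE is as local as CE. The loss of an example never consults a probability assigned to another class. Access to a few unlabeled inputs thus breaks the uniqueness theorem, and we ask what replaces it.

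\begin{center}
\fbox{\parbox{0.88\linewidth}{\itshape Which losses are proper if they may read the predicted probability of the true class at every input, and nothing about the other classes?}}
\end{center}

The answer is that the Bayesian rewrite behind GenCE is forced. Cross-entropy splits as
\begin{equation}\label{eq:split}
-\log p(y|x)=-\log p(y)-\log\frac{p(x|y)}{p(x)},\qquad p(y)=\E_{x}\,p(y|x),
\end{equation}
and the last term is population GenCE. We prove that every class-local proper loss splits in the same way. The last term may be replaced by any proper score for $p(x|y)$. The first term must remain logarithmic, and its only freedom is a nonnegative weight on inputs.

A finite batch cannot evaluate $\log p(y)$, so mini-batch losses raise the further question of what takes its place. A single explicit loss does so for batches of two, while uncountably many are needed for each larger size.

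\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,nosep]
\item We characterize class-local proper scoring rules on an arbitrary input space, with no regularity assumption (Theorem~\ref{thm:main}). This shows exactly when they tolerate class-dependent labeling, and why completeness is then needed (Corollary~\ref{cor:trade}).
\item We characterize continuous proper mini-batch losses of every size (Theorem~\ref{thm:batch}) and obtain a uniqueness theorem for GenCE (Theorem~\ref{thm:unique}).
\item We list all proper losses on batches of two (Theorem~\ref{thm:pair}), and prove that this description fails in two ways at every larger size (Theorem~\ref{thm:three}).
\end{itemize}

\section{Related Work}
Our results connect the theory of local scoring rules with contrastive estimation and with losses that use several observations.

\textbf{Local scoring rules.} Uniqueness of the log score was proved under differentiability in~\cite{aczel,shuford} and without it in~\cite{fischer}; see also~\cite{mccutcheon}. It is the case of Theorem~\ref{thm:main} with a single input. The closest earlier work is by Dawid, Lauritzen and Parry~\cite{dlp}, with a continuous counterpart in~\cite{pdl}. For continuously differentiable rules on a finite outcome space, they show under a condition on the neighborhoods that a local proper rule is a multiple of the log score plus a scale-invariant rule. We borrow their idea of showing that a Lagrange multiplier is constant.

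Their theorem does not cover our setting, where forecasts share a fixed input marginal and the multiplier is a function. Our conclusion is also stronger. Removing the pointwise log score, as they do, can leave an improper remainder: for the proper rule $-\log p(y)$ it leaves minus GenCE. Removing the \emph{marginal} log score always leaves a rule that is proper class by class, which gives an equivalence. Finally, we need neither smoothness nor a finite input space. The link between proper rules and homogeneous convex functions, used throughout, is classical~\cite{mccarthy,hb}.

\textbf{Contrastive losses.} Mini-batch GenCE has the form of InfoNCE~\cite{oord}, or ranking noise-contrastive estimation, whose consistency at finite batch size is known~\cite{ma}. It applies the log score to the task of identifying the positive example in a batch. Other proper scores may be used for that task~\cite{ryu1,ryu2}. These are sufficient constructions. In our setting we prove a converse for batches of two and show that it fails for larger batches. Olmin et al.~\cite{olmin} relate the pairwise logistic loss to Barker's acceptance rule and propose a Metropolis variant of its gradient. That variant reappears below as the difference between CE and our new loss.

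\textbf{Losses on several observations.} Multi-observation elicitation~\cite{casalaina} and black-box proper losses~\cite{frongillo} exploit the fact that an expected batch loss is polynomial in the data distribution. We use this fact too. Those works restrict the number of samples, whereas our main restriction concerns which forecast probabilities can be read.

\section{Methodology}

\subsection{Problem Formulation}
There are $K\ge3$ classes, and inputs have distribution $\mu$ on $\X$. Let $V$ be either $L^\infty(\mu)$ or, when $\X=\operatorname{supp}\mu\subset\R^d$, the bounded continuous functions on $\X$. We write $\ip fg=\E_\mu[fg]$, and $f\prec g$ if $g-f$ is bounded below by a positive constant. A \emph{column} is an element of
\[
\Col=\{f\in V:0\prec f\prec1\}.
\]
A \emph{kernel} is a tuple $p=(p_1,\dots,p_K)$ of columns that sum to $1$, with $p_k(x)=p(k|x)$. Following~\cite{gence}, a kernel is \emph{complete} if its columns are linearly independent.

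\begin{definition}[Class-Local Scoring Rule]
A class-local scoring rule is a tuple of arbitrary maps $S_k:\Col\to L^1(\mu)$. The forecast $p$ incurs the loss $S_y(p_y)(x)$ on the example $(x,y)$. Put
\[
D_k(g,f)=\ip{g}{S_k(f)-S_k(g)}.
\]
The rule is \emph{proper} if the excess risk $\sum_kD_k(q_k,p_k)$ is nonnegative for all kernels $q,p$. It \emph{identifies} $q$ if the excess risk is positive for all $p\ne q$.
\end{definition}

\subsection{Generative Scoring Rules}
By Bayes' theorem, a column $g$ encodes the class-conditional distribution $g\,d\mu/\E g$. When $x$ has this distribution, $D_k(g,f)/\E g$ is the expected cost of reporting $f$ instead of $g$.

\begin{definition}[Generative Rule]
A class-local rule is \emph{generative} if $D_k(g,f)\ge0$ for every $k$ and all columns $f,g$. It is \emph{strictly generative} if equality also requires $f$ and $g$ to be proportional.
\end{definition}

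A generative rule is thus a proper score for the input given each class. It is indifferent to the scale of a truthful report. Indeed $D_k(tf,f)=-tD_k(f,tf)$, so
\begin{equation}\label{eq:tie}
D_k(f,tf)=0\qquad\text{whenever }f,tf\in\Col.
\end{equation}
Population GenCE, $S_k(f)=-\log(f/\E f)$, is strictly generative.

\subsection{Mini-Batch Losses}
\begin{definition}[Batch Loss]
A batch loss of size $B$ is a tuple of functions $\ell_k(u_1;u_2,\dots,u_B)$ on $(0,1)^B$, each symmetric in $u_2,\dots,u_B$. It induces the class-local rule
\[
S_k^\mu(f)(x)=\E\,\ell_k\big(f(x);f(X_2),\dots,f(X_B)\big),\qquad X_j\text{ i.i.d.\ from }\mu.
\]
The loss is proper, or generative, if $S^\mu$ is so for every finitely supported $\mu$.
\end{definition}

A continuous proper batch loss is proper for every $\mu$, by uniform approximation with kernels that take finitely many values. For $u,v\in(0,1)^B$, write
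\[
s=\sum_ju_j,\qquad \ell_{k,i}(u)=\ell_k(u_i;u_{-i}),\qquad d_k(v,u)=\sum_iv_i\big(\ell_{k,i}(u)-\ell_{k,i}(v)\big).
\]
With $f(X)=(f(X_1),\dots,f(X_B))$, exchangeability gives
\begin{equation}\label{eq:exch}
D_k^\mu(g,f)=\tfrac1B\,\E\,d_k\big(g(X),f(X)\big).
\end{equation}

\begin{definition}[Identification Loss]
A batch loss is an \emph{identification loss} if $d_k(v,u)\ge0$ for all $k,u,v$.
\end{definition}

This is the usual contrastive construction: the loss is a proper score for the position of the labeled example, with forecast $u/s$. Mini-batch GenCE, $-\log(u_1/s)$, is an example. By~\eqref{eq:exch}, every identification loss is generative.

\section{Theoretical Analysis}

\subsection{From locality to the generative factorization}

\begin{theorem}[Characterization of Class-Local Proper Rules]\label{thm:main}
A class-local rule $S$ is proper if and only if there are a nonnegative $w\in L^1(\mu)$ and a generative rule $T$ such that
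\begin{equation}\label{eq:main}
S_k(f)=-w\log\ip wf+T_k(f)\qquad\text{for all $k$ and all $f\in\Col$}.
\end{equation}
The first term is read as zero when $w=0$. The pair $(w,T)$ is unique.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We call $w$ the \emph{log weight}. It is common to all classes, while the $T_k$ can be chosen independently. By~\eqref{eq:split}, CE and population GenCE have the same generative part, with log weights $1$ and $0$.

\begin{corollary}[Labeling Rates and Completeness]\label{cor:trade}
Let $S$ be proper, with decomposition~\eqref{eq:main}.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $w=0$ if and only if $\sum_kr_kD_k(q_k,p_k)\ge0$ for all kernels $q,p$ and all $r\in(0,1]^K$. Every bounded $S$ has $w=0$.
\item If $w=0$, then $S$ identifies no incomplete kernel.
\item If $T$ is strictly generative, then $S$ identifies $q$ if and only if $w\ne0$ or $q$ is complete.
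\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Implications for label selection.} The sum in (a) is the excess risk when an example of class $k$ receives its label with an unknown probability $r_k$, while unlabeled inputs still follow $\mu$. A bounded proper class-local loss is automatically robust to this selection. Every robust class-local loss needs completeness, so that hypothesis in~\cite{gence} cannot be removed by choosing another generative score. The same linear independence governs identifiability under label shift~\cite{garg}.

\subsection{Mini-batch losses and the uniqueness of GenCE}
The log weight of a proper batch loss is a constant $a\ge0$ that does not depend on $\mu$ (Lemma~\ref{lem:batch}). For continuous losses this leads to the following form.

\begin{theorem}[Continuous Batch Losses]\label{thm:batch}
A continuous batch loss is proper if and only if
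\[
\ell_k(u)=-a\log u_1+\partial_1H_k(u),
\]
where $a\ge0$, each $H_k:(0,\infty)^B\to\R$ is symmetric, $C^1$ and homogeneous of degree one, and
\[
f\longmapsto a\,\E[f\log f]-\tfrac1B\,\E H_k(f(X))
\]
is convex on $\Col$ for every $k$ and every finitely supported $\mu$.
\end{theorem}

\begin{theorem}[Uniqueness of GenCE]\label{thm:unique}
Let $B\ge3$, and let each $\ell_k$ be continuous and depend only on $u_1$ and $s$. Then $\ell$ is proper if and only if
\[
\ell_k(u)=c_k-a\log s-b_k\log(u_1/s),\qquad a,b_k\ge0,\quad c_k\in\R.
\]
It is generative if and only if also $a=0$.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:batch} and~\ref{thm:unique}]
See Appendix~\ref{app:batch}.
\end{proof}

Up to class weights and constants, GenCE is therefore the only continuous generative loss built from a sample's own probability and the batch total. For instance, deleting or reweighting the term $j=i$ in its denominator destroys properness.

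\subsection{Batches of two}
Define, for every class,
\begin{equation}\label{eq:star}
\ell^\star(u_1;u_2)=-\log\max(u_1,u_2)+\Big(1-\frac{u_2}{u_1}\Big)_+ .
\end{equation}

\begin{theorem}[All Proper Losses on Pairs]\label{thm:pair}
The loss $\ell^\star$ is proper and identifies every kernel, for every $\mu$. An arbitrary batch loss of size two is proper if and only if
\[
\ell_k=a\,\ell^\star+\gamma_k
\]
for some $a\ge0$ and some identification loss $\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

Thus $\ell^\star$ has the smallest excess risk among all proper pair losses of log weight one, simultaneously for all finitely supported $\mu$ and all $q,p$. It is the exact analogue for pairs of $-\log p(y)$. The more obvious candidate, $-\log(u_1+u_2)$, is proper but not minimal.

\paragraph{Relation to the Metropolis rule.} The difference $\gamma^\star=-\log u_1-\ell^\star$ is a function of $r=u_2/u_1$. Its derivative with respect to $\log r$ is the Metropolis acceptance probability $\min(1,r)$. The same derivative for GenCE is Barker's probability $r/(1+r)$, as in~\cite{olmin}. For an identification loss $\gamma$, Theorem~\ref{thm:pair} shows that CE minus $\gamma$ is proper exactly when $\gamma^\star-\gamma$ is an identification loss. The positivity used in its proof parallels the nonnegativity of the spectrum of the independence sampler~\cite{liu}.

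\subsection{Batches of three or more}
For pairs, every generative loss is an identification loss, and one more loss generates all proper ones. Neither statement survives a third element.

\begin{theorem}[Larger Batches]\label{thm:three}
Let $B\ge3$, and consider batch losses of size $B$.
\begin{enumerate}[label=(\alph*),nosep]
\item There is a smooth generative loss that is not an identification loss.
\item There is no countable family of proper losses such that every proper loss is a finite nonnegative combination of its members plus a generative loss.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

\section{Examples}
Table~\ref{tab:ex} illustrates Corollary~\ref{cor:trade}. The pair Brier loss shows that one unlabeled input is enough for a bounded class-local loss to identify every complete kernel. With no such input, every bounded class-local proper loss is constant in the forecast.

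\begin{table}[h]
\centering
\caption{Proper batch losses with $B\ge2$. The last column indicates properness under all class-dependent labeling rates.}\label{tab:ex}
\begin{tabular}{llclc}
\toprule
\textbf{Loss}&\textbf{Formula}&\textbf{Log weight}&\textbf{Identifies}&\textbf{Robust}\\
\midrule
CE&$-\log u_1$&1&all kernels&no\\
Batch marginal&$-\log s$&1&all kernels&no\\
Minimal pair loss&$\ell^\star$&1&all kernels&no\\
GenCE&$-\log(u_1/s)$&0&complete kernels&yes\\
Pair Brier&$u_2^2/(u_1+u_2)^2$&0&complete kernels&yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Three classes are needed.} For $K=2$, one column determines the kernel. The ordinary Brier loss is then class-local and bounded, and it identifies every kernel.

\textbf{The other inputs must be unlabeled.} If the second label may be used, the bounded loss $p_{y_1}(x_2)^2-2\cdot\mathbf 1_{[y_1=y_2]}\,p_{y_1}(x_2)$ reads only the column of $y_1$. Its excess risk is $\sum_k\E q_k\,\E(p_k-q_k)^2$, so it also identifies every kernel.

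\section{Conclusion}
The uniqueness of the log score survives when a loss may read the true class at other inputs, but it then constrains only the score of the class marginal. All remaining freedom lies in a proper score for the class-conditional distribution. This explains both the form of GenCE and its completeness condition, and it yields a full list of proper losses on pairs.

\textbf{Limitations and future directions.} We study expected losses, with i.i.d.\ batches and kernels bounded away from zero. We report no experiments and make no claim about sample efficiency. For $B\ge3$, the convexity condition in Theorem~\ref{thm:batch} ranges over all finitely supported distributions, and we do not know a finite test for it. Losses that use all labels in a batch remain to be classified.

\appendix
\section{Technical Appendices}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
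We use Alexandrov's theorem in the following form; see~\cite{mignot} or~\cite[Theorem 14.25]{villani}.

\begin{lemma}[Differentiability of subgradients]\label{lem:alex}
Let $\Psi$ be convex on an open convex subset of $\R^n$. At almost every $z$, $\Psi$ is differentiable and there is a matrix $A$ with
\[
\sup_{\xi\in\partial\Psi(z+h)}|\xi-\nabla\Psi(z)-Ah|=o(|h|).
\]
In particular, every selection of subgradients is differentiable almost everywhere.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Sufficiency and uniqueness.} For $w\ne0$, the first term of~\eqref{eq:main} has excess risk
\begin{equation}\label{eq:kl}
\sum_k\ip w{q_k}\log\frac{\ip w{q_k}}{\ip w{p_k}}.
\end{equation}
This is nonnegative by the log-sum inequality, since both vectors sum to $\E w$. Hence~\eqref{eq:main} is proper. By~\eqref{eq:tie}, it also satisfies
\begin{equation}\label{eq:readw}
D_k(f,tf)=-\ip wf\log t,\qquad 0<t\le1.
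\end{equation}
As $\Col$ spans $V$, this determines $w$, and then $T$.

For the converse, let $S$ be proper and put $F_k(f)=-\ip f{S_k(f)}$. Then
\begin{equation}\label{eq:breg}
D_k(g,f)=F_k(g)-F_k(f)+\ip{g-f}{S_k(f)}.
\end{equation}
In Steps 1--4 we work in a finite-dimensional subspace $U\subset V$ containing $1$, and write $\Col_U=\Col\cap U$.

\textbf{Step 1: points of differentiability.} Let $\sigma_k(f)\in U^*$ be the functional $h\mapsto\ip h{S_k(f)}$. Kernels with columns in $U$ are parametrized by $(q_1,\dots,q_{K-1})$, which ranges over an open convex set. By~\eqref{eq:breg}, properness says that $\Psi(q)=\sum_kF_k(q_k)$ has the subgradient
\[
\big(\sigma_K(q_K)-\sigma_k(q_k)\big)_{k<K}
\]
at every $q$. So $\Psi$ is convex. By Lemma~\ref{lem:alex}, at almost every $q$ all differences $\sigma_k(q_k)-\sigma_l(q_l)$ are differentiable functions of the kernel.

At such a $q$, add $h$ to $q_k$, keep $q_l$ fixed, and subtract $h$ from a third column. This shows that $\sigma_k$ itself is differentiable at $q_k$. So is $F_k(f)=-\sigma_k(f)(f)$.

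Call $g\in\Col_U$ \emph{$k$-regular} if $F_k$ restricted to $\Col_U$ is differentiable at $g$. Every column extends to a kernel, so the $k$-regular points are dense in $\Col_U$. At each of them,~\eqref{eq:breg} gives $\lambda_{k,g}\in U^*$ with
\[
D_k(g+h,g)=\lambda_{k,g}(h)+o(\|h\|).
\]

\textbf{Step 2: a common multiplier.} Let $k\ne l$, and let $f,g\in\Col_U$ satisfy $f+g\prec1$. Divide $1-f-g$ equally among the other classes. Properness gives
\begin{equation}\label{eq:two}
D_k(f+h,f)+D_l(g-h,g)\ge0\qquad\text{whenever }f+h,\ g-h\in\Col_U.
\end{equation}
If $f$ is $k$-regular and $g$ is $l$-regular, it follows that $\lambda_{k,f}=\lambda_{l,g}$. Any two regular pairs $(k,f)$ and $(k',f')$ can be compared in this way with one pair $(l,g)$, by taking $l\notin\{k,k'\}$ and $g$ small. Hence all these functionals equal a single $\lambda\in U^*$.

Now fix $k$ and $c\in(0,1)$, and choose $l\ne k$ and an $l$-regular $g\prec1-c$. By~\eqref{eq:two},
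\begin{equation}\label{eq:approx}
D_k(f+h,f)\ge\lambda(h)-o(\|h\|)\qquad\text{for all }f,f+h\in\Col_U\text{ with }f\le c.
\end{equation}
The remainder comes from $D_l(g-h,g)$, so it is \emph{uniform in $f$}, even as $f$ approaches zero. From now on we omit $k$.

\textbf{Step 3: the scaling law.} Fix $f\in\Col_U$ and put $\phi(t)=F(tf)/t$ for $0<t\le1$. Then $D(t'f,tf)=t'(\phi(t')-\phi(t))$. Apply~\eqref{eq:approx} twice, exchanging $t$ and $t'$. As $t'\to t$ we obtain
\[
\frac{t'-t}{t'}\lambda(f)-o(|t'-t|)\le\phi(t')-\phi(t)\le\frac{t'-t}{t}\lambda(f)+o(|t'-t|).
\]
Thus $\phi'(t)=\lambda(f)/t$ on $(0,1]$, and
\begin{equation}\label{eq:scale}
F(tf)=tF(f)+\lambda(f)\,t\log t.
\end{equation}

\textbf{Step 4: convexity for each class.} Let $f_0,f_1\in\Col_U$, $\theta\in[0,1]$ and $f=(1-\theta)f_0+\theta f_1$. Apply~\eqref{eq:approx} at $tf$ with $h=t(f_0-f)$ and with $h=t(f_1-f)$, and average. By~\eqref{eq:breg} the linear terms cancel, leaving
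\[
(1-\theta)F(tf_0)+\theta F(tf_1)-F(tf)\ge-o(t)\qquad(t\to0).
\]
By~\eqref{eq:scale}, the left side is $t$ times its value at $t=1$. That value is therefore nonnegative, and $F$ is convex.

Convexity bounds $F(g)-F(f)$ below by $[F(f+\varepsilon(g-f))-F(f)]/\varepsilon$ for $0<\varepsilon\le1$. Using~\eqref{eq:breg} and~\eqref{eq:approx} and letting $\varepsilon\to0$, we get
\begin{equation}\label{eq:sub}
D(g,f)\ge\lambda(g-f).
\end{equation}

\textbf{Step 5: the multiplier has a density.} Equation~\eqref{eq:scale} determines $\lambda$ on $\Col_U$, which spans $U$. The functionals obtained from different subspaces therefore agree. They define a linear $\lambda$ on $V$ for which convexity,~\eqref{eq:scale} and~\eqref{eq:sub} hold on all of $\Col$. Convexity of $t\mapsto F(tf)$ gives $\lambda(f)\ge0$ on $\Col$, and so $|\lambda(h)|\le\lambda(1)\|h\|_\infty$.

Fix $f\in\Col$. For $0<t<1$ define the bounded functional $\zeta_t(h)=\ip h{S(tf)}+\lambda(h)\log t$. Apply~\eqref{eq:sub} to $(tg,tf)$, divide by $t$, and use~\eqref{eq:breg} and~\eqref{eq:scale}. This gives
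\[
\zeta_t(g-f)\ge F(f)-F(g)+\lambda(g-f).
\]
Taking $g=f\pm\varepsilon h$ shows that $\sup_t|\zeta_t(h)|<\infty$ for every $h\in V$. By the uniform boundedness principle, $\sup_t\|\zeta_t\|<\infty$. Hence $S(tf)/\log(1/t)\to\lambda$ in the norm of $V^*$ as $t\to0$. For both choices of $V$, the space $L^1(\mu)$ embeds isometrically in $V^*$ and is therefore closed there. So $\lambda=\ip w\cdot$ with $w\in L^1(\mu)$, and positivity gives $w\ge0$.

\textbf{Step 6: removing the marginal score.} Extend $F$ to $\{g\succ0\}$ by~\eqref{eq:scale}. The extension is convex, since any segment can be scaled into $\Col$. Inequality~\eqref{eq:sub} is a subgradient inequality at $f$, valid on the neighborhood $\Col$, so it extends to
\[
F(g)+\ip g{S(f)}\ge\lambda(g)-\lambda(f)\qquad(g\succ0,\ f\in\Col).
\]
If $w=0$, then $S$ is generative by~\eqref{eq:sub}. Otherwise take $g\in\Col$ and substitute $tg$ with $t=\lambda(f)/\lambda(g)$. By~\eqref{eq:scale},
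\begin{equation}\label{eq:lower}
D(g,f)\ge\ip wg\log\frac{\ip wg}{\ip wf}.
\end{equation}
This says exactly that $T_k(f)=S_k(f)+w\log\ip wf$ is generative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
(a) Letting all but one $r_k$ tend to zero shows that the stated inequality holds exactly when $S$ is generative. By uniqueness this means $w=0$. If $S$ is bounded, let $t\to0$ in~\eqref{eq:readw}.

(b) Suppose $\sum_k\alpha_kq_k=0$ with $\alpha\ne0$. For small $\varepsilon>0$, $p_k=(1+\varepsilon\alpha_k)q_k$ defines a kernel different from $q$. Its excess risk vanishes by~\eqref{eq:tie}.

(c) Zero excess risk forces $p_k=c_kq_k$ for constants $c_k$. If $w\ne0$, then~\eqref{eq:kl} also vanishes, so all $c_k=1$. If $q$ is complete, then $\sum_k(c_k-1)q_k=0$ gives the same conclusion, as in~\cite{gence}. The converse is (b).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:batch} and~\ref{thm:unique}}\label{app:batch}
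For a batch loss, define the symmetric function $\Phi_k(u)=-\sum_iu_i\ell_{k,i}(u)$. Then $F_k^\mu(f)=\frac1B\E\Phi_k(f(X))$. A standard argument lets us pass from expectations back to the loss.

\begin{lemma}[Polarization]\label{lem:polar}
Let $A$ be a set and let $G:A^n\to\R$ be symmetric. Suppose $\E G(Z_1,\dots,Z_n)=0$ whenever the $Z_i$ are i.i.d.\ uniform on a finite list of points of $A$, with repetitions allowed. Then $G=0$.
\end{lemma}
\begin{proof}
Fix $z_1,\dots,z_n$. The polynomial $\sum_{i_1,\dots,i_n}\theta_{i_1}\cdots\theta_{i_n}G(z_{i_1},\dots,z_{i_n})$ vanishes at all positive integer vectors $\theta$, so it is zero. Its coefficient of $\theta_1\cdots\theta_n$ is $n!\,G(z_1,\dots,z_n)$.
\end{proof}

\begin{lemma}[Proper batch losses]\label{lem:batch}
Let $\ell$ be a proper batch loss.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a constant $a\ge0$ such that every $S^\mu$ has log weight $a$, and
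\begin{equation}\label{eq:phiscale}
\Phi_k(tu)=t\Phi_k(u)+a\,t\log t\sum_iu_i .
\end{equation}
\item Extend $\Phi_k$ to $(0,\infty)^B$ by~\eqref{eq:phiscale}. For a finitely supported distribution $\nu$ on $(0,\infty)$ and $Z_j$ i.i.d.\ from $\nu$, the function $\varphi_\nu(z)=\E\Phi_k(z,Z_2,\dots,Z_B)$ is convex on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $a$ be the log weight on a one-point space. If $\mu$ is uniform on a finite set, uniqueness makes its log weight invariant under permutations, hence constant. On constant columns $F_k^\mu$ does not depend on $\mu$, so~\eqref{eq:scale} shows that the constant is $a$. Now~\eqref{eq:scale} and Lemma~\ref{lem:polar} give~\eqref{eq:phiscale}. Averaging~\eqref{eq:phiscale} identifies the log weight for every finitely supported $\mu$.

(ii) Give the atoms of $\nu$ total mass $1-\varepsilon$, and add an input of mass $\varepsilon$ at which the column equals $z$. Then
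\begin{equation}\label{eq:atom}
F_k^\mu=\tfrac1B(1-\varepsilon)^B\,\E_\nu\Phi_k+\varepsilon\varphi_\nu(z)+O(\varepsilon^2).
\end{equation}
The left side is convex in $z$ by Step 6 above, and the first term on the right does not depend on $z$. So $\varphi_\nu$ is a pointwise limit of convex functions.
\end{proof}

By~\eqref{eq:phiscale}, both $a$ and the extension of $\Phi_k$ depend linearly on the loss.

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $\ell$ be continuous and proper. By~\eqref{eq:sub}, $a-S_k^\mu(f)$ is a subgradient of $F_k^\mu$ at $f$. Integrate it along segments and apply Lemma~\ref{lem:polar} with $A=(0,1)^2$. This gives
\[
\Phi_k(v)-\Phi_k(u)=\int_0^1\sum_i(v_i-u_i)\big(a-\ell_{k,i}(u+t(v-u))\big)\,dt.
\]
Hence $\Phi_k$ is $C^1$ with $\partial_i\Phi_k=a-\ell_{k,i}$. The function $H_k=a\sum_iu_i\log u_i-\Phi_k$ is symmetric, is homogeneous by~\eqref{eq:phiscale}, and has $\partial_1H_k=\ell_k+a\log u_1$. The functional in the statement is $F_k^\mu$, which is convex.

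Conversely, for a loss of the stated form, Euler's identity shows that the functional is $F_k^\mu$. Its gradient with respect to $\ip\cdot\cdot$ is $a-S_k^\mu(f)$. Convexity and~\eqref{eq:breg} give $D_k(q_k,p_k)\ge a\,\E(q_k-p_k)$, and the right sides sum to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Necessity.} By Theorem~\ref{thm:batch}, $\ell_k+a\log s$ is scale invariant. It therefore equals $\phi(u_1/s)$ for a continuous $\phi$ on $(0,1)$. Let $\Lambda$ be an antiderivative of $\phi$, and put $M(z)=z\phi(z)-\Lambda(z)$.

On the set $s=1$ we have $\Phi_k=-\sum_iu_i\phi(u_i)$ and $(\partial_1-\partial_2)\Phi_k=\phi(u_2)-\phi(u_1)$. So $M(u_1)+M(u_2)$ is constant on each segment where $u_1+u_2$ is fixed. Since $B\ge3$, this sum can be any number in $(0,1)$. In particular $M$ satisfies Jensen's equation on $(0,\frac12)$, and by continuity it is affine there. For $z\ge\frac12$, choose $0<z'<1-z$; then $M(z)=2M(\frac{z+z'}2)-M(z')$, so the same affine formula holds on $(0,1)$.

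It follows that $\phi$ is $C^1$ and $z\phi'(z)$ is constant. Thus $\phi(z)=c_k-b_k\log z$, and
\[
\partial_1^2\Phi_k=\frac{b_k}{u_1}+\frac{a-b_k}{s}.
\]
By Lemma~\ref{lem:batch}(ii), this is nonnegative when $u_2=\dots=u_B$. Letting $u_1\to0$ gives $b_k\ge0$.

\textbf{Sufficiency.} The terms $c_k-b_k\log(u_1/s)$ form an identification loss. For $-\log s$, put $Q_k=\sum_jq_k(X_j)$ and $P_k=\sum_jp_k(X_j)$. By~\eqref{eq:exch}, the excess risk is $\frac1B\E\sum_kQ_k\log(Q_k/P_k)$. It is nonnegative because $\sum_kQ_k=\sum_kP_k=B$. The whole loss has log weight $a$, which proves the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
\begin{proof}
\textbf{Properness of $\ell^\star$.} The function $\ell^\star$ is $C^1$. With $M=\max(u_1,u_2)$,
\[
\partial_1\ell^\star=-\frac{(u_1-u_2)_+}{u_1^2}=-\frac1{u_1}\Big(1-\frac{u_2}M\Big),\qquad\partial_2\ell^\star=-\frac1M .
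\]
Given columns $f,g$, put $h=f-g$, $f_t=g+th$, $u_i=f_t(X_i)$ and $h_i=h(X_i)$. Then
\[
\frac d{dt}D(g,f_t)=\E\big[(u_1-th_1)(h_1\partial_1\ell^\star+h_2\partial_2\ell^\star)\big].
\]
The part with the factor $u_1$ is $-\E[h_1+(u_1h_2-u_2h_1)/M]$, which equals $-\E h$ by exchangeability. For the other part, use $1/M=\int_0^\infty\mathbf 1_{[u_1\le r]}\mathbf 1_{[u_2\le r]}\,r^{-2}dr$. We obtain $D(g,f)=\E(g-f)+\int_0^1tQ_t\,dt$, where
\[
Q_t=\E\Big[h_1^2\,\frac{(u_1-u_2)_+}{u_1^2}\Big]+\int_0^\infty\big(\E[h\,\mathbf 1_{[f_t\le r]}]\big)^2\,\frac{dr}{r^2}\ \ge0.
\]
Summing over classes proves properness. Hence every loss $a\ell^\star+\gamma$ in the statement is proper.

\textbf{Strictness.} If the excess risk is zero, then for each class $Q_t=0$ on $[0,1]$, by continuity in $t$. The range $r\ge1$ gives $\E h=0$. The first term of $Q_t$ shows that $f_t$ equals its essential infimum almost surely on $\{h\ne0\}$. Taking $t=0$ and $t=1$, we see that $h$ is constant on that set. Together with $\E h=0$, this gives $h=0$.

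\textbf{A lower bound from a rare input.} Let $\ell$ be any proper pair loss, with log weight $a$. Fix a class and omit its index. By~\eqref{eq:phiscale}, $\ell(z;z)=c-a\log z$ for a constant $c$. Take two inputs with masses $1-\varepsilon$ and $\varepsilon$, and columns $u,v\in(0,1)^2$ with means $\bar u,\bar v$. Inequality~\eqref{eq:lower}, or~\eqref{eq:sub} if $a=0$, reads
\[
(1-\varepsilon)^2av_1\log\frac{v_1}{u_1}+\varepsilon(1-\varepsilon)\,d(v,u)+\varepsilon^2av_2\log\frac{v_2}{u_2}\ \ge\ a\bar v\log\frac{\bar v}{\bar u}.
\]
The two sides agree at $\varepsilon=0$. Comparing their derivatives there gives
\[
d(v,u)\ge a\Big[(v_1+v_2)\log\frac{v_1}{u_1}+v_2-\frac{v_1u_2}{u_1}\Big].
\]
If $u_1\ge u_2$ and $v_1\ge v_2$, the bracket is exactly the function $d(v,u)$ of $\ell^\star$, by~\eqref{eq:star}. Put $\gamma=\ell-a\ell^\star$, and let $d^\gamma$ be its function $d$. By symmetry, $d^\gamma(v,u)\ge0$ whenever $u$ and $v$ are ordered in the same way.

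\textbf{Opposite orders.} Let $u_1>u_2$, and let $e$ have both coordinates equal to $(u_1+u_2)/2$. The case just proved gives
\[
0\le d^\gamma(u,e)+d^\gamma(e,u)=\tfrac12(u_1-u_2)\big(\gamma(u_2;u_1)-\gamma(u_1;u_2)\big).
\]
Hence, for $v_1\ge v_2$,
\[
d^\gamma\big(v,(u_2,u_1)\big)=d^\gamma(v,u)+(v_1-v_2)\big(\gamma(u_2;u_1)-\gamma(u_1;u_2)\big)\ge0.
\]
By symmetry this covers all remaining cases, so $\gamma$ is an identification loss.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
Both parts use one family. For $\rho\ge0$, let $\ell^\rho$ be, for every class, the average over ordered pairs of distinct $i,j\in\{2,\dots,B\}$ of
\[
\frac{u_iu_j}{2u_1^2}-\frac{u_i}{u_j}-2\rho\Big(\log u_i+\frac{u_i}{u_1}-1\Big)-\rho^2\log u_1 .
\]

\begin{lemma}[A family of proper losses]\label{lem:family}
The loss $\ell^\rho$ is proper, with log weight $a_\rho=\rho^2+2\rho$. If $\nu$ has mean $m$, the function of Lemma~\ref{lem:batch}(ii) satisfies $(\varphi^\rho_\nu)''(z)=(m-\rho z)^2/z^3$.
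\end{lemma}
\begin{proof}
With $m=\E f$, independence gives
\begin{align}
S(f)&=\frac{m^2}{2f^2}-m\,\E\frac1f-2\rho\Big(\E\log f+\frac mf-1\Big)-\rho^2\log f,\notag\\
F(f)&=\frac{m^2}2\,\E\frac1f+2\rho m\,\E\log f+\rho^2\,\E[f\log f].\label{eq:Frho}
\end{align}
The gradient of $F$ is $a_\rho-S(f)$. Moreover,
\[
F(f)=a_\rho\,m\log m+\E\big[f\,\psi(m/f)\big],\qquad\psi(r)=\tfrac12r^2-2\rho r\log r-\rho^2\log r.
\]
Since $\psi''(r)=(1-\rho/r)^2\ge0$, the perspective $(m,z)\mapsto z\psi(m/z)$ is jointly convex. So $F$ is convex, and properness follows as in Theorem~\ref{thm:batch}. The last display also shows that the log weight is $a_\rho$.

Comparing~\eqref{eq:Frho} with~\eqref{eq:atom} to first order in $\varepsilon$ shows that $\varphi_\nu^\rho(z)$ equals $m^2/(2z)+2\rho m\log z+\rho^2z\log z$ plus an affine function, where $m$ is now the mean of $\nu$. Differentiating twice completes the proof.
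\end{proof}

\begin{lemma}[Common summands are generative]\label{lem:common}
Let $\ell$ be proper. Suppose there are distinct $\rho_1,\dots,\rho_{2B}>0$ and constants $C_j>0$ such that every $C_j\ell^{\rho_j}-\ell$ is proper. Then $\ell$ has log weight zero.
\end{lemma}
\begin{proof}
Fix a class, and write $\Delta_\delta\varphi(z)=\varphi(z+\delta)+\varphi(z-\delta)-2\varphi(z)$. By Lemma~\ref{lem:batch}(ii), both $\varphi_\nu$ and $C_j\varphi_\nu^{\rho_j}-\varphi_\nu$ are convex. If $\nu$ has mean $\rho_jz$, Lemma~\ref{lem:family} therefore gives
\begin{equation}\label{eq:flat}
0\le\Delta_\delta\varphi_\nu(z)\le C_j\,\Delta_\delta\varphi_\nu^{\rho_j}(z)=o(\delta^2).
\end{equation}

Now let $z$ and $\nu$ be arbitrary. At least $B$ of the numbers $\rho_jz$ lie weakly on one side of the mean of $\nu$. Choose $z'>0$ strictly beyond them on that side, and let $\nu_\theta$ be the mixture of $\nu$ and the point mass at $z'$, with weights $1-\theta$ and $\theta$. Then~\eqref{eq:flat} applies to $\nu_\theta$ at $B$ distinct values of $\theta\in[0,1)$.

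The map $\theta\mapsto\Delta_\delta\varphi_{\nu_\theta}(z)$ is a polynomial of degree at most $B-1$. By Lagrange interpolation, its value at $0$ is a linear combination of its values at those $B$ points, with coefficients independent of $\delta$. Hence $\Delta_\delta\varphi_\nu(z)=o(\delta^2)$ for every $z$ and $\nu$.

By Schwarz's classical theorem, a continuous function whose second symmetric derivative vanishes everywhere is affine. Each $\varphi_\nu$ is convex, hence continuous, and so it is affine. Lemma~\ref{lem:polar} shows that $\Phi$ is affine in its first argument, and by symmetry in each argument. Thus $\Phi(t,\dots,t)$ is a polynomial in $t$. By~\eqref{eq:phiscale} it equals $t\Phi(1,\dots,1)+aBt\log t$, which forces $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) The loss $\ell^0$ is proper with log weight zero, so it is generative by Theorem~\ref{thm:main}. By~\eqref{eq:Frho} and Lemma~\ref{lem:polar}, its $\Phi$ is a positive multiple of $\sum u_iu_j/u_l$, summed over distinct $i,j,l$. For an identification loss,
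\[
\Phi(v)=\sup_u\Big(-\sum_iv_i\,\ell(u_i;u_{-i})\Big)
\]
is convex. Here, as $u_3\to0$, the function $u_3\Phi$ tends to a positive multiple of $\sum u_iu_j$, summed over distinct $i,j\ne3$. That limit is strictly concave in the direction $(1,-1,0,\dots,0)$. So $\Phi$ is not convex, and $\ell^0$ is not an identification loss.

(b) Suppose such a countable family exists. For each $\rho>0$ we have $a_\rho>0$. The representation of $\ell^\rho$ must therefore contain a member $\ell$ of positive log weight, with some coefficient $c>0$. Then $c^{-1}\ell^\rho-\ell$ is proper. Since there are uncountably many $\rho$, one member serves for infinitely many of them. This contradicts Lemma~\ref{lem:common}.
\end{proof}

\end{document}
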